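# Differentially Private Cross-Attention at Any Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-attention lets a generative model read a stored context, and that context is often confidential. Ke, Liang, Shi, Song and Zhang gave a differentially private (DP) data structure for it, for $n$ tokens in dimension $d$ with entries bounded by $R$. Their error is exponential in $R^2$, and it is vacuous once $R^2\gg\log n$. We replace it by bounds in terms of $\pi(q)$, the largest attention weight of the query $q$. Our bounds hold for all queries simultaneously.

Our first structure has error $\widetilde O(d\Psi\pi(q)/\epsilon)$, where $\Psi\le\min\{e^{R^2/4},(1+R^2/d)^d\}$. It also lowers the earlier space, initialization time and query time. Our second structure removes the exponential altogether: its error is $\widetilde O\big((\sqrt d\min\{d,R^4\}\pi(q)/\epsilon)^{1/2}\big)$ for every $R$, with preprocessing time exponential in $d$.

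We prove that the constant $1/4$ in the first bound is optimal. The second bound is optimal up to polylogarithmic factors when $\min\{d,R^2\}\ge C\log^2n$. Both structures extend to causal and sliding-window attention.

## 1 Introduction

Large generative models increasingly work with material that their users must not see, such as retrieved records and system prompts. This material enters the model as the keys and values of an attention layer, which a user can probe with any number of adaptively chosen queries. A natural defense is to turn the keys and values into a private data structure once, and to answer every query from that structure.

**Definition 1.1 (Softmax cross-attention and peak weight).** A context consists of keys $K\in[0,R]^{n\times d}$ and values $V\in[-R_w,R_w]^{n\times d}$. For a query $q\in[0,R]^d$, let
$$\mathrm{Attn}(q):=\frac{\sum_{j}e^{\langle q,K_j\rangle/d}\,V_j}{\sum_{j}e^{\langle q,K_j\rangle/d}},\qquad \pi(q):=\frac{\max_j e^{\langle q,K_j\rangle/d}}{\sum_{j}e^{\langle q,K_j\rangle/d}}.$$

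Ke et al. [KLS+24] built the first such structure. Its additive error is $\widetilde O(R_wR^{2s}r^2/(\epsilon n))$. Here $s\ge R^2$ is the degree of a polynomial approximation with accuracy $\epsilon_s$, and $r=\binom{2s+2d}{2s}$.

Some exponential factor is unavoidable in a bound that ignores the query. One token can receive weight about $\min\{1,e^{R^2}/n\}$, and a private release cannot follow that token's value. This obstacle says nothing about a query that spreads its attention over many tokens. It leaves the following question.

*How accurately can attention be released privately when the logits are large but no single token dominates?*

**Theorem 1.2 (Main result; informal version of Theorems 4.1–4.3).** There are $(\epsilon,\delta)$-DP data structures with the costs in the last two rows below, up to logarithmic factors. Their error bounds hold with high probability for all $q$ at once. The factor $\Psi$ satisfies $\Psi\le\min\{e^{R^2/4},\sqrt r\}$, and the constant $1/4$ cannot be lowered. The last error bound is nearly optimal when $\min\{d,R^2\}\ge C\log^2n$.

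| | Space | Initialization | Query | Error$/R_w$ |
|---|---|---|---|---|
| [KLS+24] | $ndr^2$ | $ndr^2$ | $dr^2$ | $\epsilon_s+dR^{2s}r^2/(\epsilon n)$ |
| Theorem 4.1 | $dr$ | $nd\sqrt r+dr$ | $dr$ | $\epsilon_s+d\Psi\pi(q)/\epsilon$ |
| Theorem 4.2 | $\epsilon n\sqrt d+d$ | $\exp(\widetilde O(d))$ | $\epsilon n\sqrt d+d$ | $\big(\sqrt d\min\{d,R^4\}\pi(q)/\epsilon\big)^{1/2}$ |

The first two rows use the same degree $s$. The factor $d$ in the first error is the one that [KLS+24, Remark 4.2] needs to protect a whole output vector. Since $\pi(q)\le e^{R^2}/n=O(R^{2s}/n)$, the second row improves on the first even for the worst query.

This paper makes four contributions.

- It improves the space, both running times and the additive error of [KLS+24] with a single structure (Theorem 4.1).
- It reduces the dependence of the error on $R$ from exponential to $\min\{\sqrt d,R^2\}$, up to logarithms (Theorem 4.2).
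- It proves lower bounds for both results. They locate a transition from error $1/n$ to error $1/\sqrt n$ at $R=\Theta(\sqrt{\log n})$ (Theorem 4.3 and Corollary 4.4).
- It handles contexts that grow token by token, as in causal self-attention. Dynamic updates were left open in [KLS+24] (Corollary 4.5).

## 2 Related Works

**Differential Privacy in Attention and Kernel Sums.** The closest work is [KLS+24], which combines the polynomial method of [AS23] with noisy summation trees. Private kernel sums are studied in [HRW13, WNM23, BLM+24], with error measured against the range of the kernel. For attention that range is $e^{R^2}$. Adding Gaussian noise in feature space is the idea of [HRW13], and we use it inside each cluster.

**Private Query Release.** Private multiplicative weights [HR10] and the recent pure-DP mechanism of [Fit26] achieve square-root additive error for bounded queries. A direct application to attention again pays for the range $e^{R^2}$. We use the relative-error mechanism PREM [GGK+25] as a black box. Margins were used for private halfspace queries in [BLR13]. Our reduction to few halfspaces draws on Gaussian smoothing from PAC-Bayes theory [LS02] and on approximation by random features [RR08].

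**Attention Compression.** Error bounds that involve a norm of the softmax weights appear in non-private approximation [ZHDK23]. Recent coreset constructions recenter the keys, globally in [LAK26] and within a data-dependent partition in [CFI+26]. We borrow this idea and find the centers privately. Our procedure is related to private enclosing-ball algorithms [MS22].

**Lower Bounds.** Composing reconstruction [DN03] with fingerprinting is due to [BUV14] and was sharpened in [LT24]. Lemma D.1 is a version of that argument, using the correlation identity of [DSS+15]. The new part is the construction of hard instances from softmax weights with nearly the smallest possible $R$ and $d$.

## 3 Preliminary

**Notations.** Throughout, $n\ge2$, $R\ge1$, $L:=R^2$, $\epsilon\in(0,1]$ and $\delta,p_f\in(0,1/2)$. The letters $c,C$ denote positive universal constants, and $\|\cdot\|$ is the Euclidean norm. Define
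$$\Psi:=\min_{g\in\mathbb N_+}g^d\,e^{L/(4g)}.$$
The notation $\widetilde O$ hides powers of $\log(ndR/(\epsilon\delta p_f))$. In bounds that contain $\Psi$ or $r$, it also hides powers of $1+\log\Psi$. Real arithmetic, exponentials, Gaussian sampling and the Gaussian distribution function have unit cost.

**Differential Privacy Definitions.** Two contexts are neighbors if they differ in one token $(K_j,V_j)$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$.

**Softmax Sums.** Put $v_{j,0}:=1$ and $v_{j,k}:=(1+V_{j,k}/R_w)/2\in[0,1]$ for $k\in[d]$. Let
$$S_k(q):=\sum_jv_{j,k}\,e^{\langle q,K_j\rangle/d},\qquad W(q):=\max_je^{\langle q,K_j\rangle/d}.$$
Then $\mathrm{Attn}(q)_k=R_w(2S_k/S_0-1)$ and $\pi=W/S_0\ge1/n$.

**Definition 3.1 (Accuracy).** Functions $\widehat S_0,\dots,\widehat S_d$ are $(\zeta,\tau)$-accurate if $|\widehat S_k(q)-S_k(q)|\le\zeta S_0(q)+\tau W(q)$ for all $k$ and all $q\in[0,R]^d$.

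## 4 Main Results: Cross-Attention

Both structures compute estimates $\widehat S_k(q)$. The procedure Query$(q)$ clips each ratio $\widehat S_k/\widehat S_0$ to $[0,1]$, using $0$ if $\widehat S_0\le0$, and rescales it to $[-R_w,R_w]$. The stored state is private and the error bounds are uniform in $q$. Adaptive queries are therefore covered, in any number.

**Theorem 4.1 (Linear law).** Let $s\ge R^2$ be an integer such that the degree-$s$ Taylor polynomial of $\exp$ has relative error at most $\epsilon_s$ on $[-R^2,R^2]$. Let $r=\binom{2s+2d}{2s}$. The structure DPClusterSoftmax (Algorithm 1) stores $\widetilde O(dr)$ numbers and has two operations.

- Init takes $\widetilde O(nd\sqrt r+dr)$ time, and its output is $(\epsilon,\delta)$-DP.
- Query takes $\widetilde O(dr)$ time. With probability at least $1-p_f$, for all $q$,
$$\|\mathrm{Query}(q)-\mathrm{Attn}(q)\|_\infty\le 8\epsilon_sR_w+\widetilde O\big(\epsilon^{-1}d\,\Psi R_w\,\pi(q)\big).$$

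Our $\epsilon_s$ term is measured against $R_w$, while [KLS+24] state theirs relative to the output. When signed values cancel, approximating each weight gives only the former. Our second term does not grow with $s$, so choosing $\epsilon_s=1/n$ absorbs the first term.

**Theorem 4.2 (Square-root law).** The structure DPSynthSoftmax (Algorithm 2) stores $\lceil\epsilon n/\sqrt d\rceil$ synthetic tokens and has two operations.

- Init takes $\exp(\widetilde O(d))$ time, and its output is $(\epsilon,\delta)$-DP.
- Query takes $\widetilde O(\epsilon n\sqrt d+d)$ time. With probability at least $1-p_f$, for all $q$,
$$\|\mathrm{Query}(q)-\mathrm{Attn}(q)\|_\infty\le \widetilde O\Big(R_w\sqrt{\epsilon^{-1}\sqrt d\,\min\{d,R^4\}\,\pi(q)}\Big).$$

To state optimality, fix $n,d,R,\epsilon,\delta$. Let $\mathcal E(m)$ be the infimum of those $\alpha$ for which some $(\epsilon,\delta)$-DP mechanism has the following property. On every context, with probability at least $0.95$, it releases a function whose $\ell_\infty$ error is at most $\alpha R_w$ at every $q$ with $\pi(q)\le1/m$. Running time is unrestricted.

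**Theorem 4.3 (Lower bounds).** Let $\delta\le\epsilon/(10\sqrt d)$.

(a) If $\min\{d,R^2\}\ge C\log^2n$, then for every integer $2\le m\le n/2$,
$$\mathcal E(m)\ge\frac{c}{\log^3n}\,\min\bigg\{1,\sqrt{\frac{\sqrt d\,\min\{d,R^4\}}{\epsilon m}}\bigg\}.$$

(b) Let $\min\{d,R^2\}\ge C$ and $n\ge(4R)^d/\epsilon$. Suppose that on every context, with probability at least $0.95$, an $(\epsilon,\delta)$-DP mechanism has error at most $\tau R_w\pi(q)$ for all $q$. Then $\tau\ge c\,\epsilon^{-1}\sqrt d\,\Psi^{c}$. If moreover $R\to\infty$ and $R^2=o(d)$, then
$$\tau\ge\epsilon^{-1}\sqrt d\;e^{(1/4-o(1))R^2}.$$

**Corollary 4.4 (Transition).** Fix $\epsilon$. Let $\delta=n^{-2}$, $\omega(\log n)\le d\le n^{o(1)}$ and $R\le n^{O(1)}$. Then
$$\mathcal E(\lfloor n/2\rfloor)=\begin{cases}n^{-1+o(1)}&\text{if }R=o(\sqrt{\log n}),\\ n^{-1/2+o(1)}&\text{if }R=\omega(\sqrt{\log n}).\end{cases}$$

The scale $\sqrt{\log n}$ is also the conditional threshold for fast attention in [AS23]. Corollary 4.4 needs no complexity assumption.

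**Corollary 4.5 (Causal and sliding-window attention).** Let the tokens of a fixed stream of length $n$ arrive one at a time. There is a mechanism whose whole sequence of releases is $(\epsilon,\delta)$-DP and which, at each time $t$, answers attention over any interval $I\subseteq[t]$. It satisfies the error bound of Theorem 4.1, or of Theorem 4.2, for all $t,I,q$ simultaneously. Here $\pi(q)$ is computed within $I$.

## 5 Key Data Structures

### 5.1 Technique Overview

The error in $S_k(q)$ has to scale with $W(q)$. This quantity is private, and it can vary by a factor $e^L$ across queries. All noise must nevertheless be drawn before any query is seen.

The first structure expands the exponential around private centers. Each center is close to an average of real keys, so no query gives it weight much above $W(q)$. Noise attached to a center therefore has the right scale for every query.

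The second structure stores synthetic tokens that preserve smoothed halfspace counts with relative error. One spurious synthetic token could dominate the softmax. We prevent this by capping the weights at a level that is read from the synthetic tokens and is provably $O(W(q))$.

### 5.2 DPClusterSoftmax

Let $g$ attain the minimum in $\Psi$, and put $\rho:=L/(4g)$ and $\kappa:=1/(1+\rho)$. Partition $[0,R]^d$ into $g^d$ cubes of side $R/g$. For a key $K_j$ in the cube with center $o$, and a query $q$, define
$$\xi_j:=\frac{2g(K_j-o)}{R\sqrt d},\qquad u:=\frac{2q/R-\mathbf 1}{\sqrt d},\qquad \mathbf e:=\frac{\mathbf 1}{\sqrt d}.$$
All three vectors lie in the unit ball, and
$$\langle q,K_j\rangle/d=\langle q,o\rangle/d+\rho\langle\xi_j,\mathbf e\rangle+\rho\langle\xi_j,u\rangle.\tag{1}$$

The *bucket* of token $j$ is $(o,h)$, where $h:=\lfloor\rho\langle\xi_j,\mathbf e\rangle\rfloor$. There are $N\le2g^d/\kappa$ possible buckets. Put $a_j:=\exp(\rho\langle\xi_j,\mathbf e\rangle-h)\in[1,e)$.

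Let $\phi(z):=(\rho^{|\alpha|/2}z^\alpha/\sqrt{\alpha!})_{|\alpha|\le s}$, indexed by multi-indices $\alpha$. Then $\langle\phi(z),\phi(u)\rangle=\sum_{i\le s}(\rho\langle z,u\rangle)^i/i!$. With $\sigma_0:=4\sqrt{\ln(1/\delta)}/\epsilon$, set
$$T:=\lceil\kappa^{-1}\ln n\rceil+1,\qquad\sigma_1:=3\sigma_0\sqrt T,\qquad\sigma_2:=67\sigma_0\sqrt{d+1}\,e^{\rho/2},$$
$$\eta:=\sigma_1\big(\sqrt{d+1}+\sqrt{2\ln(4NT/p_f)}\big).$$

> **Algorithm 1: DPClusterSoftmax**
>
> **Init.** All tokens start active.
>
> 1. Repeat $T$ times, for each of the $N$ buckets:
>    - Compute $(\hat n,\hat y):=\sum_j(1,\xi_j)+\mathcal N(0,\sigma_1^2I)$, summing over the active tokens of the bucket.
>    - If $\hat n\ge3\eta/\kappa$, open a cluster $\mathcal C$ with center $z_{\mathcal C}:=\hat y/\hat n$. Each active token of the bucket with $\|\xi_j-z_{\mathcal C}\|\le1+2\kappa$ joins $\mathcal C$ and becomes inactive.
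> 2. For each cluster and each $0\le k\le d$, compute $Y_{\mathcal C,k}:=\sum_{j\in\mathcal C}a_jv_{j,k}\,\phi(\xi_j-z_{\mathcal C})+\mathcal N(0,\sigma_2^2I)$.
> 3. For each cluster, store only its bucket $(o,h)$, its center and the vectors $Y_{\mathcal C,k}$.
>
> **Sums$(q)$.** Let $\omega_{\mathcal C}(q):=\exp(\langle q,o\rangle/d+h+\rho\langle z_{\mathcal C},u\rangle)$. Return $\widehat S_k(q):=\sum_{\mathcal C}\omega_{\mathcal C}(q)\langle Y_{\mathcal C,k},\phi(u)\rangle$.

### 5.3 DPSynthSoftmax

Round key entries to a grid of spacing at most $1/(nR)$, and round each $v_{j,k}$ to a multiple of $1/n$. The rounded tokens lie in a universe $\mathcal U$ with $\log|\mathcal U|=O(d\log(nR))$. Let $\mu$ be their counting measure, and write $\mu f:=\int f\,d\mu$.

Represent a key $K_j$ and a query $q$ in $\mathbb R^{d+1}$ by
$$x:=\bigg(\frac{K_j}{R\sqrt d},\sqrt{1-\frac{\|K_j\|^2}{R^2d}}\bigg),\qquad w:=\Big(\frac{Rq}{\sqrt d},0\Big).$$
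Then $\|x\|=1$, $\|w\|\le L$, and the logit is $\langle w,x\rangle$. With $\sigma:=(2\ln n)^{-1/2}\le1$ and $Z\sim\mathcal N(0,1)$, define
$$H_{w,\theta}(x):=\Pr[\langle w,x\rangle+\sigma Z\ge\theta],\qquad G_{w,\theta}(x):=\mathbb E\min\big\{e^{\langle w,x\rangle+\sigma Z-\sigma^2/2},\;e^{\theta+\sigma^2/2}\big\}.$$
The parameters $\tau_0$ and $\tau_1:=110\tau_0$ are fixed in Lemma C.2.

> **Algorithm 2: DPSynthSoftmax**
>
> **Init.**
>
> 1. Draw the halfspace family $\mathcal H$ of Lemma C.1. Let $\mathcal F:=\{h(x)\mathbf 1[v_k\ge i/n]:h\in\mathcal H,\ 0\le k\le d,\ i\in[n]\}$.
> 2. For each $\zeta_i=2^{-i}$ with $2\le i\le\log_2n+4$, run PREM on $(\mu,\mathcal F,\zeta_i)$ to obtain $\mu_i$. Split $\epsilon$, $\delta$ and failure probability $p_f/3$ evenly over the runs.
> 3. By linear programming, find a nonnegative measure $\nu$ of mass $n$ on $\mathcal U$ with $|\mu_if-\nu f|\le\zeta_i\,\nu f+\tau_0/\zeta_i$ for all $i$ and $f\in\mathcal F$. If this fails, take $\nu$ uniform.
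> 4. Draw $n':=\lceil\epsilon n/\sqrt d\rceil$ independent tokens from $\nu/n$. Store the measure $\hat\mu$ that gives each of them mass $n/n'$.
>
> **Sums$(q)$.** If $n<6\tau_1$, return zeros. Otherwise find $\theta$ with $\hat\mu H_{w,\theta}\in[4\tau_1,5\tau_1]$ by bisection, and return $\widehat S_k(q):=\hat\mu(v_kG_{w,\theta})$.

## 6 Discussion

**Is recentering always better?** It is not better for the most concentrated queries. Uncentered Gaussian noise in feature space [HRW13] estimates all the sums within a public bound $E_0=\widetilde O(dR^2e^{R^2}/\epsilon)$. This can be smaller than our bound when $W(q)$ is close to $e^{R^2}$. To keep both guarantees, run both mechanisms with half the budget. Then project our estimate onto the interval of radius $E_0$ around the other estimate. The interval contains the true sum, so our error does not increase, and it becomes at most $2E_0$.

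**What remains open?** The preprocessing in Theorem 4.2 is exponential in $d$. Theorem 4.3(b) determines the exponential factor of the linear law, sharply for $R^2=o(d)$ and otherwise up to a constant in the exponent. It does not determine the polynomial factors. We also do not know the exact error exponent when $R^2=\Theta(\log n)$.

## 7 Conclusion

The accuracy of private attention is governed by the largest attention weight of the query. Error proportional to this weight costs a factor $e^{R^2/4}$ in high dimension. Error proportional to its square root costs only polynomial factors, at every temperature.

# Appendix

**Roadmap.** Section A collects tools. Sections B and C analyze the two structures. Section D builds the hard instances. Section E proves the statements of Section 4.

## A More Preliminary

### A.1 Probability Tools

We use the Hoeffding, Bernstein, symmetrization and contraction inequalities in their standard forms. The next fact combines the Sudakov–Fernique inequality with Gaussian concentration [Ver18].

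**Fact A.1.** Let $\phi$ be a $\lambda_1$-Lipschitz map from the unit ball of $\mathbb R^d$ to a Euclidean space, with $\|\phi\|\le\lambda_0$. For a standard Gaussian vector $Z$ and $t>0$,
$$\Pr\Big[\sup_u|\langle Z,\phi(u)\rangle|>\lambda_1\sqrt d+\lambda_0t\Big]\le2e^{-t^2/2}.$$

### A.2 Algebraic Facts

**Lemma A.2 (Normalization).** If the sums are $(\zeta,\tau)$-accurate, then Query has error at most $8R_w(\zeta+\tau\pi(q))$.

*Proof.* Let $\beta:=\zeta+\tau\pi(q)$. If $\beta>1/2$, clipping proves the claim. Otherwise $\widehat S_0\ge S_0/2$. Since $S_k/S_0\in[0,1]$,
$$\Big|\frac{\widehat S_k}{\widehat S_0}-\frac{S_k}{S_0}\Big|\le\frac{|\widehat S_k-S_k|+|\widehat S_0-S_0|}{\widehat S_0}\le4\beta.$$
Rescaling multiplies this by $2R_w$. ∎

**Lemma A.3.** We have $\Psi\le e^{L/4}$ and $\Psi\le(1+L/d)^d\le\binom{s+d}{d}\le\sqrt r$.

*Proof.* The first bound is the case $g=1$. For the second, let $y:=L/d$ and $g:=\lceil y/4\rceil$. Since $e^t\le1+2t$ on $[0,1]$, we get $ge^{y/(4g)}\le g+y/2\le1+y$. The third bound uses $s\ge L$, and the last follows from Vandermonde's identity. ∎

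**Fact A.4 ([SS12, Theorem 2], for the identity operator and parameter $1/2$).** Suppose $\varphi_1,\dots,\varphi_J\in\mathbb R^N$ satisfy $\frac1J\sum_i\varphi_i\varphi_i^\top=I$. Then there is a set $X$ of $\lfloor N/4\rfloor$ indices such that $\|\sum_{i\in X}z_i\varphi_i\|^2\ge\frac N4\|z\|^2$ for all $z$.

**Lemma A.5 (Kashin representation [Kas77]).** For each $B\ge1$ there is $U\in\{\pm1\}^{B\times64B}$ such that every $y\in\mathbb R^B$ equals $Uw$ for some $w$ with $\|w\|_\infty\le\|y\|/(16B)$.

*Proof.* Draw the $J=64B$ columns $U^i$ independently and uniformly. For a unit vector $z$, the second and fourth moments give $\mathbb E|\langle U^i,z\rangle|\ge1/\sqrt3$. Symmetrization and contraction give
$$\mathbb E\sup_{\|z\|=1}\Big(\mathbb E|\langle U^1,z\rangle|-\tfrac1J\|U^\top z\|_1\Big)\le2\sqrt{B/J}=\tfrac14.$$
So some $U$ has $\|U^\top z\|_1\ge16B\|z\|$ for all $z$. The left side is the support function of $U[-1,1]^J$. This set therefore contains the ball of radius $16B$. ∎

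### A.3 DP Facts

Besides post-processing and basic composition, we need two results.

**Fact A.6 (Gaussian composition [BS16]).** Release adaptively chosen statistics of $\ell_2$-sensitivities $\Delta_i$ with noise $\mathcal N(0,\sigma_i^2I)$. If $\sum_i\Delta_i^2/\sigma_i^2\le\epsilon^2/(8\ln(1/\delta))$, the whole release is $(\epsilon,\delta)$-DP.

**Fact A.7 (PREM [GGK+25, Theorem 3.1]).** Let $\mathcal F$ be a family of $\{0,1\}$-valued functions on a finite set $\mathcal U$. Let $\zeta\in(0,1/2)$ and $\beta\in(0,1)$. There is an $(\epsilon,\delta)$-DP mechanism that maps the counting measure $\mu$ of $n$ records to a nonnegative measure $\mu'$. With probability at least $1-\beta$, for all $f\in\mathcal F$,
$$|\mu'f-\mu f|\le\zeta\,\mu f+O(A\log^CA),\qquad A:=\frac{(\log n\,\log\frac1\delta)^{3/2}\sqrt{\log|\mathcal U|}\,\log(|\mathcal F|/\beta)}{\zeta\epsilon}.$$

Its algorithm runs in time polynomial in $n$, $|\mathcal U|$, $|\mathcal F|$ and $1/\zeta$.

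## B DPClusterSoftmax Algorithm

**Lemma B.1 (Privacy).** The state stored by Algorithm 1 is $(\epsilon,\delta)$-DP.

*Proof.* Fix the earlier noisy outputs. They determine the clusters and their centers. Whether a token is active, and which cluster it joins, then depends on that token alone. Each round of Step 1 therefore has sensitivity at most $2\sqrt2<3$, over all buckets together.

A token in $\mathcal C$ always satisfies $\|\phi(\xi_j-z_{\mathcal C})\|^2\le e^{\rho(1+2\kappa)^2}\le e^{\rho+5}$. So Step 2 has sensitivity at most
$$2e\sqrt{d+1}\,e^{(\rho+5)/2}\le67\sqrt{d+1}\,e^{\rho/2}.$$
The sum in Fact A.6 is at most $2/\sigma_0^2=\epsilon^2/(8\ln(1/\delta))$. ∎

**Lemma B.2 (Clusters).** With probability at least $1-p_f/2$, both of the following hold.

- At most $4N\eta/\kappa$ tokens join no cluster.
- Every cluster satisfies $\omega_{\mathcal C}(q)\le eW(q)$ for all $q$.

*Proof.* By Fact A.1 for the identity map, all $NT$ noise vectors of Step 1 have norm at most $\eta$, except with probability $p_f/2$. Assume this event.

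Suppose a cluster opens. Its bucket then has at least $2\eta>0$ active tokens. Let $\bar\xi$ be their mean. We have
$$\|z_{\mathcal C}-\bar\xi\|=\|\hat y-\hat n\bar\xi\|/\hat n\le2\eta/\hat n\le\kappa,$$
where the second step uses the noise bound and the third uses the opening rule.

The mean of $\|\xi_j-\bar\xi\|^2$ over these tokens is at most $1$. By Markov's inequality, at most a fraction $(1+\kappa)^{-2}\le e^{-\kappa}$ of them stay active. So a bucket that opens a cluster in all $T$ rounds ends with no active token. A bucket that fails to open one in some round has at most $3\eta/\kappa+\eta$ active tokens from then on. This proves the first claim.

For the second claim, fix $q$. One of the tokens averaged in $\bar\xi$ satisfies $\langle\xi_j,u\rangle\ge\langle\bar\xi,u\rangle\ge\langle z_{\mathcal C},u\rangle-\kappa$. It also satisfies $\rho\langle\xi_j,\mathbf e\rangle\ge h$. By Eq. (1) and $\rho\kappa\le1$, its logit is at least $\ln\omega_{\mathcal C}(q)-1$. ∎

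**Lemma B.3 (Accuracy).** With probability at least $1-p_f$, Algorithm 1 is $(\epsilon_s,\tau)$-accurate with $\tau=\widetilde O(\epsilon^{-1}d\Psi(1+\rho)^3)$.

*Proof.* Condition on an outcome of Step 1 that satisfies Lemma B.2. There are three sources of error.

**Part 1: Unclustered tokens.** They contribute at most $(4N\eta/\kappa)W=\widetilde O(\epsilon^{-1}g^d\kappa^{-5/2}\sqrt d)\,W$.

**Part 2: Taylor approximation.** By Eq. (1), a token in $\mathcal C$ has weight $\omega_{\mathcal C}(q)\,a_j\exp(\rho\langle\xi_j-z_{\mathcal C},u\rangle)$. The last exponent has absolute value at most $3\rho\le L$. Replacing the exponential by its Taylor polynomial costs at most $\epsilon_sS_0$ in total.

**Part 3: Noise.** On the unit ball, $\|\phi(u)\|\le e^{\rho/2}$. The vector $\phi$ is a subvector of the feature map of the kernel $e^{\rho\langle u,u'\rangle}$. Differentiating that kernel once in each argument gives
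$$\|D\phi(u)z\|^2\le e^{\rho\|u\|^2}\big(\rho\|z\|^2+\rho^2\langle u,z\rangle^2\big)\le e^\rho\|z\|^2/\kappa^2.$$
Apply Fact A.1 to the at most $NT(d+1)$ noise vectors of Step 2. Except with probability $p_f/2$, each has inner product at most $\sigma_2e^{\rho/2}\,\widetilde O(\sqrt d/\kappa)$ in absolute value with every $\phi(u)$. By Lemma B.2, the noise in $\widehat S_k(q)$ is at most
$$NT\cdot eW\cdot\sigma_2e^{\rho/2}\,\widetilde O(\sqrt d/\kappa)=\widetilde O(\epsilon^{-1}d\,g^de^\rho\kappa^{-3})\,W.$$

Adding the three parts and using $g^de^\rho=\Psi$ proves the lemma. ∎

## C DPSynthSoftmax Algorithm

### C.1 From All Queries to Few Halfspaces

A net of the query space has logarithmic size about $d$. The next lemma lowers this to about $\min\{d,L^2\}$ by allowing mixtures. Let $X$ be the set of unit vectors that represent keys of $\mathcal U$.

**Lemma C.1.** There is a data-independent random family $\mathcal H$ of halfspace indicators with $\log|\mathcal H|=\widetilde O(\min\{d,L^2\})$ such that the following holds with probability at least $1-p_f/3$. For all $\|w\|\le L$ and $\theta\in\mathbb R$, some nonnegative combination of $\mathcal H$ with total weight at most $2$ is within $4/n$ of $H_{w,\theta}$ on $X$.

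*Proof.* Let $\mathcal W$ be a $(\sigma/n)$-net of the ball of radius $L$, contained in that ball. Let $\Theta$ be a grid of $[-L-1,L+1]$ with spacing at most $\sigma/n$. Since $\Pr[\sigma Z\ge1]\le1/n$, clamping $\theta$ to this interval changes $H_{w,\theta}$ by at most $1/n$. Moving to the nearest point of $\mathcal W\times\Theta$ changes it by at most another $1/n$. It remains to reach error $2/n$ on $\mathcal W\times\Theta$.

Put $D:=d+1$ and $a:=L^2/(D\sigma^2)$. Let $P_w:=\mathcal N(w,\sigma^2I_D)$ and $P:=\mathcal N(0,(1+a)\sigma^2I_D)$, and let $\varrho_w:=dP_w/dP$. Because $\|x\|=1$,
$$H_{w,\theta}(x)=\mathbb E_{y\sim P}\big[\varrho_w(y)\,\mathbf 1[\langle y,x\rangle\ge\theta]\big].$$
A Gaussian integral, followed by $a/(1+a)\le\ln(1+a)$, gives
$$\mathbb E_{P_w}\varrho_w=\Big(\frac{1+a}{\sqrt{1+2a}}\Big)^{D}\exp\Big(\frac{\|w\|^2}{\sigma^2(1+2a)}\Big)\le(1+a)^{3D/2}=:\chi.$$
Let $\bar\varrho_w:=\varrho_w\mathbf 1[\varrho_w\le n\chi]$. By Markov's inequality under $P_w$, replacing $\varrho_w$ with $\bar\varrho_w$ changes the expression for $H_{w,\theta}$ by at most $1/n$.

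Draw $y_1,\dots,y_J\sim P$ independently, where $J:=\lceil n^4\chi^2\ln(6|\mathcal W|(|\Theta||X|+1)/p_f)\rceil$. Let $\mathcal H$ consist of the functions $\mathbf 1[\langle y_i,x\rangle\ge\theta]$ for $i\in[J]$ and $\theta\in\Theta$. Consider the averages
$$\frac1J\sum_i\bar\varrho_w(y_i)\,\mathbf 1[\langle y_i,x\rangle\ge\theta]\qquad\text{and}\qquad\frac1J\sum_i\bar\varrho_w(y_i)$$
for $(w,\theta,x)\in\mathcal W\times\Theta\times X$. By Hoeffding's inequality, they are all within $1/n$ of their means, except with probability $p_f/3$. The first average is the required combination, and the second is its total weight.

Finally, $\ln\chi=\frac32D\ln(1+2L^2\ln n/D)=\widetilde O(\min\{d,L^2\})$. ∎

### C.2 Relative Error at Every Scale

**Lemma C.2.** There is $\tau_1=\widetilde O(\epsilon^{-1}\sqrt d\min\{d,L^2\})$ such that, with probability at least $1-p_f$,
$$|\hat\mu f-\mu f|\le\zeta\,\mu f+\tau_1/\zeta\tag{2}$$
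for every $\zeta\in(0,1/2]$ and every probability mixture $f$ of functions $v_kH_{w,\theta}$.

*Proof.* Let $\beta:=(n/n')\ln(6|\mathcal F|/p_f)$. Choose $\tau_0\ge\max\{1,\beta\}$ so that $\tau_0/\zeta_i$ bounds the additive error in Fact A.7 for every run. Since $n/n'\le\sqrt d/\epsilon$, Lemma C.1 shows that $\tau_0$ can be taken of the stated order.

Suppose all runs succeed. Then $\mu$ is feasible in Step 3, so $\nu$ is found. Fix $f\in\mathcal F$ and write $y_i:=\zeta_i\,\mu f+\tau_0/\zeta_i$. The constraints on $\mu$ and $\nu$ give $|\nu f-\mu f|\le2y_i+\zeta_i|\nu f-\mu f|$. Hence $|\nu f-\mu f|\le3y_i$.

By Bernstein's inequality, except with probability $p_f/3$, all $f\in\mathcal F$ satisfy
$$|\hat\mu f-\nu f|\le\sqrt{2\beta\,\nu f}+\beta\le\zeta_i\,\nu f+\tau_0/\zeta_i\le2y_i.$$
For $\zeta\in[1/n,1/2]$, choose $\zeta_i\in(\zeta/10,\zeta/5]$. Then $|\hat\mu f-\mu f|\le5y_i\le\zeta\,\mu f+50\tau_0/\zeta$.

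We have $v_k=\frac1n\sum_{i\in[n]}\mathbf 1[v_k\ge i/n]$. On the event of Lemma C.1, each $v_kH_{w,\theta}$ is therefore within $4/n$ of a nonnegative combination of $\mathcal F$ with weight at most $2$. Both measures have mass $n$, so this function has error at most $\zeta\,\mu(v_kH_{w,\theta})+100\tau_0/\zeta+10$.

This gives Eq. (2) with $\tau_1=110\tau_0$, and averaging extends it to mixtures. For $\zeta<1/n$, Eq. (2) holds because $\tau_1/\zeta>n$. ∎

### C.3 From Halfspaces to Softmax

**Lemma C.3.** On the event of Lemma C.2, Algorithm 2 is $(\zeta,25\tau_1/\zeta)$-accurate for every $\zeta\in(0,1/2]$.

*Proof.* We first treat the rounded context. If $n<6\tau_1$, returning zero has error at most $6\tau_1W$. Otherwise $\hat\mu H_{w,\theta}$ decreases continuously from at least $n-1$ to at most $1$ as $\theta$ crosses $[-L-1,L+1]$. So a suitable $\theta$ exists. Eq. (2) with $\zeta=1/2$ gives
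$$4\tau_1/3\le\mu H_{w,\theta}\le14\tau_1.\tag{3}$$

If $\theta>\ln W+1$, then $\mu H_{w,\theta}\le n\Pr[\sigma Z\ge1]\le1$, which contradicts Eq. (3). Hence the cap satisfies $e^{\theta+\sigma^2/2}\le e^{3/2}W\le5W$.

The identity $\min\{e^y,1\}=\int_0^\infty e^{-a}\mathbf 1[y\ge-a]\,da$ yields
$$G_{w,\theta}=e^{\theta+\sigma^2/2}\int_0^\infty e^{-a}H_{w,\theta+\sigma^2-a}\,da.$$
Eq. (2) holds for all thresholds simultaneously, so it applies to this mixture. We obtain
$$|\widehat S_k-\mu(v_kG_{w,\theta})|\le\zeta\,\mu(v_kG_{w,\theta})+5\tau_1W/\zeta.$$

Tilting the law of $Z$ by $e^{\sigma Z-\sigma^2/2}$ shifts its mean to $\sigma$. With $t:=\langle w,x\rangle$, this gives
$$G_{w,\theta}(x)=e^t\big(1-H_{w,\theta}(x)\big)+e^{\theta+\sigma^2/2}H_{w,\theta+\sigma^2}(x).\tag{4}$$
Also $G_{w,\theta}(x)\le e^t$ by definition. Hence $0\le e^t-G_{w,\theta}(x)\le e^tH_{w,\theta}(x)$. Summing over the tokens and using Eq. (3),
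$$0\le S_k-\mu(v_kG_{w,\theta})\le14\tau_1W.$$
The total error on the rounded context is at most $\zeta S_0+12\tau_1W/\zeta$.

Rounding changes each logit and each $v_{j,k}$ by at most $1/n$. It therefore changes each $S_k$ by at most $3S_0/n\le3W$, and it at most doubles $W$. The error on the original context is at most $\zeta S_0+(24\tau_1/\zeta+6)W$, which proves the lemma. ∎

## D Hard Instances

In this section $\delta\le\epsilon/(10\sqrt d)$ and $b_0:=\lfloor\sqrt d/(13\epsilon)\rfloor$. A finite set $\mathcal A\subset\mathbb R^M$ is *$\gamma$-separating* if $\max_{A\in\mathcal A}|\langle A,z\rangle|\ge\gamma\|z\|_1/M$ for all $z\in\mathbb R^M$.

An *$(M,\gamma)$-instance with ceiling $t_0$* consists of $M$ keys and finitely many queries in $[0,R]^d$ with two properties:

- All logits are at most $t_0$.
- The vectors $A(q):=(e^{\langle q,K_i\rangle/d-t_0})_{i\in[M]}$ form a $\gamma$-separating set.

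### D.1 Reconstruction and Fingerprinting

**Lemma D.1.** Let $\mathcal A$ be $\gamma$-separating and let $1\le b\le b_0$. Consider datasets of $M$ groups, each with $b$ records in $\{\pm1\}^d$. Let $\bar y_k\in[-1,1]^M$ list the group means of coordinate $k$. No $(\epsilon,\delta)$-DP mechanism estimates all the numbers $\langle A,\bar y_k\rangle$, for $A\in\mathcal A$ and $k\in[d]$, within $\gamma/16$ with probability $0.95$ on every dataset.

*Proof.* Suppose one does. For each $k$, choose $a_k\in[-1,1]^M$ that agrees with the estimates within $\gamma/16$, or $a_k=0$ if there is none. On success, separation gives $\|a_k-\bar y_k\|_1\le M/8$. So $\mathbb E|a_{k,i}-\bar y_{k,i}|$, averaged over $(k,i)$, is at most $1/8+0.1<1/4$.

Draw independent $p_{k,i}$ uniformly from $[-1,1]$. Then draw the entries $y_{k,i,t}$, for $t\in[b]$, independently with mean $p_{k,i}$. Fix $(k,i)$, drop these indices, and let $F(p):=\mathbb E[a\mid p]$. Differentiating the likelihood gives $\mathbb E[a\sum_t(y_t-p)\mid p]=(1-p^2)F'(p)$. Hence
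$$\mathbb E\Big[a\sum_t(y_t-p)\Big]=2\,\mathbb E[pa]\ge2\big(\tfrac13-\mathbb E|a-\bar y|\big),$$
where the first step is integration by parts and the second uses $\mathbb E[p\bar y]=1/3$. With $Z_{i,t}:=\sum_ka_{k,i}(y_{k,i,t}-p_{k,i})$, we get $\sum_{i,t}\mathbb EZ_{i,t}\ge Md/6$.

Now fix $Z=Z_{i,t}$. Let $Z'$ be the same expression, with $a$ computed after record $(i,t)$ is replaced by an independent copy. Given $p$ and this new $a$, the terms of $Z'$ are independent and centered, with variance at most $1$. Thus $\mathbb EZ'_+=\mathbb EZ'_-\le\sqrt d/2$.

Both $Z$ and $Z'$ are bounded by $2d$ in absolute value. Integrating the privacy inequality over both tails gives
$$\mathbb EZ\le e^\epsilon\,\mathbb EZ'_+-e^{-\epsilon}\,\mathbb EZ'_-+4d\delta\le2\epsilon\sqrt d.$$
Therefore $2Mb\epsilon\sqrt d\ge Md/6$, which contradicts $b\le b_0$. ∎

### D.2 Embedding into the Cube

**Lemma D.2.** Let $d'\le d/2$ and $\Lambda:=\lfloor d/(2d')\rfloor L/(2d)$, so that $\Lambda d'\ge L/8$. For $x\in[-1,1]^{d'}$ and $w\in[-\Lambda,\Lambda]^{d'}$, there are $K(x),q(w)\in[0,R]^d$ with $\langle q(w),K(x)\rangle/d=\Lambda d'+\langle w,x\rangle$.

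*Proof.* Let $K(x)$ consist of $\lfloor d/(2d')\rfloor$ copies of $\frac R2(\mathbf 1+x,\mathbf 1-x)$, padded with zeros. Put $q(w):=K(w/\Lambda)$ and expand the inner product. ∎

### D.3 Fourier Instances

**Lemma D.3.** Let $B,a,h\ge1$ and $P\ge2$ be integers with
$$d\ge512Bah^2\qquad\text{and}\qquad L\ge256\sqrt B\,ah^2P^4.$$
Then there is an $(M,\gamma)$-instance with
$$M=BP^{ah},\qquad\gamma=0.3\,B\Big(\frac{P^{h/2}}{5hP^2}\Big)^a,\qquad t_0\ge L/8.$$
There is also an *anchor* key whose logit equals $t_0$ for every query of the instance.

*Proof.* **Part 1: One block.** A block has one point for each $x=(x_1,\dots,x_a)$ with $x_i\in\{0,\dots,P-1\}^h$. An *option* is a function
$$f(x)=\exp\Big(-o-\sum_{i=1}^a(\langle x_i,y_i\rangle-t_i)^2\Big),$$
where $y$ ranges over the same set as $x$, each $t_i\in\{0,\dots,hP^2-1\}$, and $o\in\{0,1\}$.

Consider the matrix $(e^{-(u-t)^2})_{0\le u,t<hP^2}$. It has unit diagonal, and its off-diagonal row sums are below $0.8$. So every complex function of $u$ with modulus at most $1$ is a combination of its columns, with coefficients of modulus at most $5$. Taking products over $i$, every character of $\mathbb Z_P^{ah}$ is a combination of options with $o=0$. The absolute values of its coefficients sum to at most $(5hP^2)^a$.

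Fix a real vector $z$ on the block. By Parseval's identity, some character has inner product of modulus at least $\|z\|\ge P^{-ah/2}\|z\|_1$ with $z$. Hence some option with $o=0$ has
$$|\langle f,z\rangle|\ge\beta\|z\|_1,\qquad\beta:=P^{-ah/2}(5hP^2)^{-a}.$$
The function $f/e$ is also an option. Therefore $\max_f\langle f,z\rangle-\min_f\langle f,z\rangle\ge(1-1/e)\beta\|z\|_1$.

**Part 2: Many blocks.** Take $B$ blocks, and let a query choose one option in each. For $z\in\mathbb R^M$, compare the query that maximizes in every block with the query that minimizes in every block. Their values differ by at least $(1-1/e)\beta\|z\|_1$. So one of them has absolute value at least $0.3\beta\|z\|_1=\gamma\|z\|_1/M$.

**Part 3: Realization by logits.** Let $\xi(x)\in[0,1]^{4ah^2}$ concatenate the tensors $(x_i/P,\mathbf 1_h)^{\otimes2}$. For an option $f$, let $\upsilon$ concatenate the tensors $-P^4\big(y_i/P,-\frac{t_i}{hP^2}\mathbf 1_h\big)^{\otimes2}$, and subtract $o$ in one coordinate where $\xi$ is identically $1$. Then $\ln f(x)=\langle\upsilon,\xi(x)\rangle$ and $\|\upsilon\|_\infty\le2P^4$.

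Let $U_j$ be row $j$ of the matrix in Lemma A.5. Represent point $x$ of block $j$ by $U_j\otimes\xi(x)\in[-1,1]^{d'}$, where $d'=256Bah^2\le d/2$. Given options $\upsilon_1,\dots,\upsilon_B$, apply Lemma A.5 to $(\upsilon_{j,l})_{j\in[B]}$ for each coordinate $l$. This gives $w$ with
$$\langle w,U_j\otimes\xi(x)\rangle=\langle\upsilon_j,\xi(x)\rangle,\qquad\|w\|_\infty\le\frac{P^4}{8\sqrt B}\le\frac{L}{8d'}\le\Lambda.$$
Lemma D.2 now gives the instance, with $t_0=\Lambda d'$ and anchor $K(0)$. ∎

### D.4 The Sharp Exponent

**Lemma D.4.** If $L\to\infty$ and $L=o(d)$, there is an $(M,\gamma)$-instance with $M\le2^d$ and $\gamma\ge e^{(1/4-o(1))L}$.

*Proof.* Use Lemma D.2 with $d'=\lfloor d/2\rfloor$. Then $\Lambda=L/(2d)\to0$, and $\rho:=\Lambda d'=(1/4-o(1))L$. Put $k:=\lceil\rho\rceil$, $N:=\binom{d'}k$ and $\theta:=\tanh\Lambda$. Since $\theta(d'-k)/k\to1$, Stirling's formula gives
$$\theta^kN\ge\frac{(\theta(d'-k))^k}{k!}=e^{(1-o(1))\rho}.$$

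For $x\in\{\pm1\}^{d'}$, let $\varphi_x:=(\prod_{i\in S}x_i)_{|S|=k}$. These vectors satisfy the hypothesis of Fact A.4. Let $X$ be the resulting set, of size $M=\lfloor N/4\rfloor\ge N/8$.

For $z\in\mathbb R^X$ and uniform $y\in\{\pm1\}^{d'}$, put $F(y):=\sum_{x\in X}z_xe^{\Lambda\langle x,y\rangle}$. The degree-$k$ Fourier coefficients of $F$ form the vector $(\cosh\Lambda)^{d'}\theta^k\sum_xz_x\varphi_x$. Hence
$$\mathbb EF^2\ge\theta^{2k}N\|z\|^2/4.$$

Set $\beta:=\theta^{2k}e^{-2\rho}/2$ and $H:=\Lambda\sqrt{2d'\ln(M/\beta)}$. Call $y$ *good* if $\Lambda\langle x,y\rangle\le H$ for all $x\in X$. This notion does not depend on $z$. By Hoeffding's inequality, $y$ is bad with probability at most $\beta$.

We always have $F^2\le Me^{2\rho}\|z\|^2$. So the bad points contribute at most $\theta^{2k}N\|z\|^2/8$ to $\mathbb EF^2$. Some good $y$ therefore satisfies
$$|F(y)|\ge\theta^k\sqrt{N/8}\,\|z\|\ge\frac{\theta^kN}{8}\cdot\frac{\|z\|_1}{M}.$$

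Take the keys $K(x)$ for $x\in X$ and the queries $q(\Lambda y)$ for good $y$. They form an instance with $t_0=\rho+H$ and $\gamma=e^{-H}\theta^kN/8$. Finally, $\ln(M/\beta)=O(\rho\ln(1/\Lambda))$, so $H=O(\rho\sqrt{\Lambda\ln(1/\Lambda)})=o(\rho)$. ∎

## E Proof of Main Results

**Proof of Theorem 4.1.** Privacy is Lemma B.1. The error bound follows from Lemmas B.3 and A.2, since $\rho\le\ln\Psi$.

There are at most $NT=\widetilde O(\Psi)$ clusters, and each stores $O(d\binom{s+d}d)$ numbers. By Lemma A.3 the space is $\widetilde O(dr)$. A query takes time linear in this size. Step 1 takes $O((n+N)dT)$ time. Step 2 takes $O(d\sqrt r)$ time per token, plus the time to draw the noise. ∎

**Proof of Theorem 4.2.** Only the runs of PREM read the context, so privacy follows from composition and post-processing. By Lemmas C.3 and A.2, the error is at most $8R_w(\zeta+25\tau_1\pi(q)/\zeta)$ for every $\zeta\in(0,1/2]$. Taking $\zeta=5\sqrt{\tau_1\pi(q)}$ gives $80R_w\sqrt{\tau_1\pi(q)}$. If this $\zeta$ exceeds $1/2$, clipping gives the same bound.

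Initialization takes time polynomial in $n$, $|\mathcal U|$ and $|\mathcal F|$. A query computes $n'$ logits in $O(n'd)$ time. The map $\theta\mapsto\hat\mu H_{w,\theta}$ is $(n/\sigma)$-Lipschitz, so bisection needs $O(\log(nR))$ steps. Eq. (4) then gives all the sums in $O(n'd)$ time. ∎

**Proof of Theorem 4.3(a).** Take an instance from Lemma D.3 and an integer $1\le b\le b_0$ with $Mb\le m$. Suppose $L\ge8\ln n$. Build a context from three kinds of tokens:

- $b$ copies of each of the $M$ keys, with private values in $\{\pm R_w\}^d$;
- $m$ anchors, with value $0$;
- $n-m-Mb$ tokens with key $0\in\mathbb R^d$ and value $0$.

For each query of the instance, $W=e^{t_0}\ge n$ and $m\le S_0/W\le2m+1\le3m$. In particular $\pi(q)\le1/m$. The keys are fixed, so $S_0$ is known, and
$$\mathrm{Attn}(q)_k=R_w\,b\,e^{t_0}\langle A(q),\bar y_k\rangle/S_0.\tag{5}$$
Error $\alpha R_w$ thus yields $\langle A(q),\bar y_k\rangle$ within $3m\alpha/b$. Lemma D.1 gives
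$$\mathcal E(m)\ge\frac{b\gamma}{48m}.\tag{6}$$

Now let $P=2$, $a=1$, $h_0:=\lceil\log_2n\rceil$ and
$$B_0:=\Big\lfloor\min\Big\{\frac d{512h_0^2},\Big(\frac L{4096h_0^2}\Big)^2\Big\}\Big\rfloor.$$
For large $C$, the hypothesis ensures $b_0,B_0\ge1$ and $L\ge8\ln n$. Choose
$$b:=\min\{b_0,\lfloor m/2\rfloor\},\qquad B:=\min\{B_0,\lfloor m/(2b)\rfloor\},\qquad h:=\lfloor\log_2(m/(bB))\rfloor.$$
Then $1\le h\le h_0$, so Lemma D.3 applies. Also $m/2\le Mb\le m$ and $bB\ge\min\{b_0B_0,m/4\}$. Eq. (6) gives
$$\mathcal E(m)\ge\frac{0.3\,bB\,2^{h/2}}{960\,hm}\ge\frac c{h_0}\sqrt{\frac{bB}m}.$$
The claim follows from $b_0B_0\ge c\sqrt d\min\{d,L^2\}/(\epsilon h_0^4)$. ∎

**Proof of Theorem 4.3(b).** Take any $(M,\gamma)$-instance with $M\le(2R)^d$, so that $Mb_0\le n$. Use $b_0$ copies of each key, with private values in $\{\pm R_w\}^d$. Pad with tokens whose key and value are zero. Then $W\le e^{t_0}$, and Eq. (5) holds with $b=b_0$.

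Error $\tau R_wW/S_0$ yields $\langle A(q),\bar y_k\rangle$ within $\tau/b_0$. By Lemma D.1, $\tau\ge b_0\gamma/16$. Lemma D.4 now proves the second claim.

For the first claim, apply Lemma D.3 with $B=1$, $h=6$ and
$$P:=\max\{60,\lfloor(L/d)^{1/4}\rfloor\},\qquad a:=\Big\lfloor\min\Big\{\frac d{18432},\frac L{9216P^4}\Big\}\Big\rfloor.$$
Then $M=P^{6a}\le(2R)^d$ and $\gamma=0.3(P/30)^a$. There are two cases.

- If $L\ge60^4d$, then $a=\Omega(d)$ and $\ln(P/30)=\Omega(\ln(1+L/d))$.
- Otherwise $P=60$ and $a=\Omega(L)$, while $L\ge d\ln(1+L/d)$.

In both cases $\gamma\ge0.3(1+L/d)^{cd}\ge0.3\Psi^c$, by Lemma A.3. ∎

**Proof of Corollary 4.4.** The upper bounds follow from Theorem 4.1 with $\epsilon_s=1/n$, and from Theorem 4.2.

The query $q=0$ has $\pi(q)=1/n$. Give one token a private value and all others the value $0$. Lemma D.1 with $M=b=\gamma=1$ gives $\mathcal E(\lfloor n/2\rfloor)\ge1/(16n)$.

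Now let $L=\omega(\log n)$ and $m=\lfloor n/2\rfloor$. Fix $h$, and take $b=B=1$, $P=2$ and $a=\lfloor h^{-1}\log_2m\rfloor$. For large $n$, Lemma D.3 and Eq. (6) apply. They give $\mathcal E(m)\ge c_h\,m^{-1/2-\log_2(20h)/h}$, where $c_h>0$ depends only on $h$. Since $h$ is arbitrary, the claim follows. ∎

**Proof of Corollary 4.5.** We use the dyadic decomposition of [DNPR10, CSS11]. Let $\ell:=\lfloor\log_2n\rfloor+1$. When a dyadic block of at least two tokens is complete, release a structure for it with parameters $(\epsilon/\ell,\delta/\ell,p_f/(2n))$. Answer single-token blocks by zero, which is $(0,1)$-accurate.

Each token lies in at most $\ell$ blocks, so the whole release is $(\epsilon,\delta)$-DP. With probability at least $1-p_f$, all blocks are accurate.

An interval $I\subseteq[t]$ is a disjoint union of at most $2\ell$ completed blocks. Their sums $S_k$ add up to those of $I$, and each block's $W$ is at most that of $I$. Adding $(\zeta,\tau)$-accurate block estimates therefore gives $(\zeta,2\ell\tau)$-accurate estimates for $I$. Lemma A.2 then gives the error bounds, as in the proofs of Theorems 4.1 and 4.2. ∎
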